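# A One-Potential Proof for Approximately Submodular Cover Under Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Yang, Zhang, and Zhang analyzed a streaming algorithm for minimizing a linear cost subject to $f(S)\ge\tau$, where $f$ is non-negative and approximately submodular with parameter $\omega$. Given a value $\kappa$ at least the optimal cost and an $\alpha$-approximate subroutine for unconstrained maximization, the algorithm returns a set of value at least $\alpha(1-\epsilon)\tau$ and cost at most $(2+\epsilon)^2\kappa/(\epsilon^2\omega^2)$. We prove this theorem by checking that one potential never decreases along the stream. The proof applies the definition of approximate submodularity twice, both times to the arriving element, and uses no auxiliary result on set functions. It gives the slightly better value $\alpha(1-\epsilon\omega)\tau$. The multi-pass guarantee follows when costs are positive and $f(\varnothing)<\tau$. The single-pass guarantee fails for the published pseudocode. We prove it for a repaired version, assuming positive costs and a known upper bound on the optimal cost.

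**Key words:** approximately submodular; streaming model; bicriteria algorithm; potential function

## 1 Introduction

In data summarization, monitor placement, and similar tasks, one often wants the cheapest set whose quality reaches a given level. With a quality function $f$, a linear cost $c$, and a threshold $\tau$, this is the cover problem $\min\{c(S): f(S)\ge\tau\}$.

A streaming algorithm for this problem can make two kinds of mistake. It can discard an element of the optimal solution. It can also store an element outside that solution, which may do harm if $f$ is not monotone. Wang et al. [1] showed that an algorithm with about $2/\epsilon$ disjoint buffers loses little from either kind. We give a shorter proof that accounts for each mistake at the moment it is made.

### 1.1 Related Work

**(1) Submodular cover**

Wolsey [2] analyzed the greedy algorithm for monotone submodular cover, and Norouzi-Fard et al. [3] studied the streaming version. Crawford [4] treated non-monotone submodular functions. The three algorithms of [1] adapt those of [4] to the parameter $\omega$. Chen and Crawford [5] and Feldman and Kuhnle [6] obtained cost ratio $O(1/\epsilon)$ for submodular functions by other algorithms, which respectively use exact constrained maximization and work offline.

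**(2) Analyses of disjoint buffers**

Disjoint threshold buffers were used for streaming maximization by Alaluf et al. [7] and Kuhnle [8]. When no buffer fills up, the proofs in [1, 4, 7, 8] examine the final buffers $S_1,\dots,S_r$ and an optimal set $S^*$. They have three ingredients:

- (a) Adding a suitable buffer to $S^*$ destroys at most a $1/r$ fraction of its value.
- (b) The joint marginal gain of the discarded part of $S^*$ is bounded through the sum of its individual gains.
- (c) The gain of a discarded element on a final buffer is bounded through its gain on arrival.

In [1, 4, 7], ingredient (a) comes from a lemma on random subsets of the type proved in [9, 10]. The simplest route known to us is Kuhnle's [8, Lemmas 2–4]. For submodular $f$, it obtains (a) by a separate induction over the buffers, which shows
$$\sum_{i=1}^r f(S^*\cup S_i)\ \ge\ (r-1)f(S^*)+f(S^*\cup S_1\cup\dots\cup S_r).$$
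This inequality is the closest precursor of our potential.

**(3) Evolving optimal solutions**

Changing the optimal solution to follow an algorithm's decisions is a standard device, notably in the analysis of double greedy [11]. It is used with several disjoint solutions in [12, 13], where non-monotonicity is still handled by the lemma on random subsets. We borrow this device.

### 1.2 Our contributions

- We prove the main theorem of [1] (Theorem 2 there) for the same algorithm and the same class of functions. One invariant replaces (a), (b), and (c). There is no random subset, no induction over buffers, and no selection of a good buffer. We also never extend the diminishing-returns inequality from elements to sets. The factor $1-\epsilon$ improves to $1-\epsilon\omega$.
- We deduce the multi-pass guarantee (Theorem 3 of [1]) under the assumptions implicit there: positive costs and $f(\varnothing)<\tau$.
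- We show that the single-pass guarantee (Theorem 4 of [1]) is false for the pseudocode as printed. We prove the claimed bounds for a repaired algorithm, given positive costs and an upper bound on the optimal cost.

The new part is the potential argument in Case 2 of Lemma 1. The full-buffer case, the cost count, and the guessing of the optimal cost are routine and follow [1, 4].

### 1.3 Paper organization

Section 2 fixes the notation. Section 3.1 proves the main theorem, and Sections 3.2 and 3.3 treat the multi-pass and single-pass algorithms. Section 4 concludes.

## 2 Preliminary

Let $G$ be a finite ground set, $f:2^G\to\mathbf R_{\ge0}$ a cover function, and $c:G\to\mathbf R_{\ge0}$ a cost function. Write $c(X)=\sum_{x\in X}c(x)$ and $f(x|X)=f(X\cup\{x\})-f(X)$. Fix a threshold $0<\tau\le\max_X f(X)$. Let $S^*$ be a cheapest set with $f(S^*)\ge\tau$, and put $OPT=c(S^*)$.

**Definition 1** The function $f$ is *approximately submodular* with parameter $\omega\in(0,1]$ if
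$$\omega f(x|Y)\le f(x|X)\qquad\text{whenever } X\subseteq Y\subseteq G\setminus\{x\}.\tag{1}$$

This is the condition of [1], and we assume it throughout. For $\omega=1$ it describes all submodular functions, monotone or not. For $\omega<1$, taking $X=Y$ shows that it forces $f$ to be monotone. Our proof does not use this fact, and Remark 1 covers the variant that excludes $X=Y$.

The algorithms call a subroutine $\mathcal A(\alpha)$, where $0<\alpha\le1$. Given $B\subseteq G$, it returns a subset of $B$ of value at least $\alpha\max_{Z\subseteq B}f(Z)$.

For $\epsilon\in(0,1)$ and a guess $\kappa>0$ of the optimal cost, put
$$r=\left\lceil\frac2\epsilon\right\rceil,\qquad \theta=\theta(\kappa)=\frac{\epsilon\omega^2\tau}{2\kappa},\qquad \Lambda=\frac{(2+\epsilon)^2}{\epsilon^2\omega^2}.$$
In [1], $2/\epsilon$ is treated as an integer. Rounding up covers every $\epsilon$.

## 3 Analysis of the Streaming Algorithms for Approximately Submodular Cover

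### 3.1 Streaming algorithm with a known guess

We first recall the algorithm of [1]. Its stopping level $2\kappa/(\epsilon\omega^2)$ equals $\tau/\theta$.

**Algorithm 1 Stream-Known-$\kappa$**

> **Step 1:** Start with empty buffers $S_1,\dots,S_r$. At all times, $B$ denotes their union.
>
> **Step 2:** When $x$ arrives, check whether $c(x)\le\kappa$ and some buffer $S_l$ has $f(x|S_l)\ge\theta c(x)$. If so, store $x$ in any one such buffer. Otherwise discard $x$. Stop reading as soon as a buffer has cost greater than $\tau/\theta$.
>
> **Step 3:** Run $\mathcal A(\alpha)$ on $B$ to obtain $S_0$. Return the set $S$ of largest value among $S_0,S_1,\dots,S_r$.

**Lemma 1** If $\kappa\ge OPT$, then $f(S)\ge\alpha(1-\epsilon\omega)\tau$.

**Proof** *Case 1: Some buffer reaches $c(S_l)>\tau/\theta$.* Each element $x$ stored in $S_l$ raised its value by at least $\theta c(x)$. Since $f(\varnothing)\ge0$, we get $f(S)\ge f(S_l)\ge\theta c(S_l)>\tau$.

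*Case 2: No buffer does, so the whole stream is read.* At any moment, let $P$ be $S^*$ minus the elements discarded so far, and define
$$\Phi=\sum_{i=1}^r\Big(f(S_i\cup P)-\frac{\theta}{\omega}\,c(P)\Big)\;-\;\omega f(B\cup S^*).$$

We claim that $\Phi$ never decreases. Storing an element of $S^*$, or discarding an element outside $S^*$, changes none of the sets $S_i\cup P$, $P$, and $B\cup S^*$. Two events remain.

- *An element $x\notin S^*$ is stored in $S_l$.* In terms of the sets just before this step, $\Phi$ changes by
$$f(x|S_l\cup P)-\omega f(x|B\cup S^*).$$
This is non-negative by (1), since $S_l\cup P\subseteq B\cup S^*$.

- *An element $x\in S^*$ is discarded.* Since $c(x)\le OPT\le\kappa$, it failed the threshold test at every buffer. By (1), the $i$-th summand changes by
$$\frac\theta\omega\,c(x)-f\big(x\,|\,S_i\cup(P\setminus\{x\})\big)\ \ge\ \frac{\theta c(x)-f(x|S_i)}{\omega}\ >\ 0.$$
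The last term of $\Phi$ does not change.

This proves the claim. At the start, the buffers are empty and $P=S^*$. Using $1\le r\epsilon/2$, we have
$$\Phi=(r-\omega)f(S^*)-\frac{r\theta}{\omega}\,c(S^*)\ \ge\ (r-\omega)\tau-\frac{r\epsilon\omega\tau}{2}\ \ge\ r(1-\epsilon\omega)\tau.$$
At the end, $P\subseteq B$, so every $S_i\cup P$ is a subset of $B$. Since $f$ and $c$ are non-negative,
$$\Phi\ \le\ \sum_{i=1}^r f(S_i\cup P)\ \le\ \frac{r f(S_0)}{\alpha}.$$
Hence $f(S)\ge f(S_0)\ge\alpha(1-\epsilon\omega)\tau$. ■

**Lemma 2** For every $\kappa>0$, we have $c(B)\le\Lambda\kappa$ at all times.

**Proof** Just before any insertion, each buffer costs at most $\tau/\theta$. The insertion adds at most $\kappa$. Therefore
$$c(B)\le\frac{r\tau}{\theta}+\kappa\le\Big(\frac2\epsilon+1\Big)\frac{2\kappa}{\epsilon\omega^2}+\kappa=\frac{4+2\epsilon+\epsilon^2\omega^2}{\epsilon^2\omega^2}\,\kappa\le\Lambda\kappa.\qquad■$$

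Since $S\subseteq B$, the two lemmas give the main theorem.

**Theorem 1** Let $f$ be non-negative and satisfy (1), and let $\kappa>0$ with $\kappa\ge OPT$. For every order of the stream, the output $S$ of Algorithm 1 satisfies:

- $f(S)\ge\alpha(1-\epsilon\omega)\tau\ge\alpha(1-\epsilon)\tau$;
- $c(S)\le\dfrac{(2+\epsilon)^2}{\epsilon^2\omega^2}\,\kappa$.

**Remark 1** The bounds $\alpha(1-\epsilon)\tau$ and $\Lambda\kappa$ also hold if (1) is assumed only for $X\subsetneq Y$. It suffices to check that $\Phi\ge r(1-\epsilon)\tau$ is preserved when one of our two uses of (1) has $X=Y$.

For a discarded element, the summand then changes by $\theta c(x)/\omega-f(x|S_i)>0$. For a stored element, $S_l\cup P=B\cup S^*$ forces $P=S^*$ and $S_i\subseteq S^*$ for all $i\ne l$. After that step,
$$\Phi=(r-1)f(S^*)+(1-\omega)f(B\cup S^*)-\frac{r\theta}{\omega}c(S^*)\ge r(1-\epsilon)\tau.$$

### 3.2 Multi-pass algorithm

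The second algorithm of [1] tries increasing guesses. Its first guess is the least element cost, which must be positive and at most $OPT$. We therefore make explicit the assumptions $c>0$ and $f(\varnothing)<\tau$. If $f(\varnothing)\ge\tau$, the empty set is already optimal.

**Algorithm 2 Stream-Multi-Pass**

> **Step 1:** Use one pass to set $\kappa:=\min_{x\in G}c(x)$.
>
> **Step 2:** Run Algorithm 1 with guess $\kappa$. If its output has value at least $\alpha(1-\epsilon)\tau$, return it. Otherwise multiply $\kappa$ by $1+\epsilon$ and repeat this step.

**Theorem 2** If all costs are positive and $f(\varnothing)<\tau$, then Algorithm 2 returns a set $S$ with $f(S)\ge\alpha(1-\epsilon)\tau$ and $c(S)\le\Lambda(1+\epsilon)OPT$.

**Proof** As $S^*\ne\varnothing$, the first guess is at most $OPT$. So the sequence of guesses has a term in $[OPT,(1+\epsilon)OPT]$. By Lemma 1, the algorithm stops at that guess or earlier. The stopping rule gives the value bound, and Lemma 2 gives the cost bound. ■

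### 3.3 Single-pass algorithm

The text of [1] describes running copies of Algorithm 1 in parallel, but the printed pseudocode differs from this. Its guesses are the powers of $1+\epsilon$ in $[\epsilon\tau/(2m),U]$, where $m$ is the largest ratio $f(\{x\})/c(x)$ seen so far and $U$ is an upper bound on the guesses. A buffer may accept any element that passes the threshold test, as long as it holds fewer than $2\kappa/\epsilon$ elements. The test $c(x)\le\kappa$ is absent. The output is the most valuable set held by a surviving guess.

The claimed cost bound $\Lambda(1+\epsilon)OPT$ fails for that pseudocode. Let $G=\{x,y\}$ with $x$ arriving first, and take
$$f(\varnothing)=0,\quad f(\{x\})=c(x)=100,\quad f(\{y\})=c(y)=1,\quad f(G)=99.$$
This function is submodular, so $\omega=1$. Let $\tau=U=1$ and $\epsilon=1/2$. Then $OPT=m=1$, and every guess has $\kappa\ge1/4$ and $\theta(\kappa)\le1$. Every guess therefore stores $x$, and the output is $\{x\}$. Its cost is $100$, whereas the claimed bound is $37.5$.

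The repair is to run exact copies of Algorithm 1 and to include the factor $\omega^2$ in the smallest guess. Opening a copy only when it might store an element is the technique of Badanidiyuru et al. [14], also used in [1, 4].

**Algorithm 3 Stream-Single-Pass (repaired)**

> **Step 1:** Take an upper bound $U\ge OPT$. If $f(\varnothing)\ge\alpha(1-\epsilon)\tau$, return $\varnothing$. Otherwise round $U$ up to an integer power of $1+\epsilon$, set $m:=0$, and perform Steps 2 and 3 for each arriving $x$.
>
> **Step 2:** Set $m:=\max\{m,f(\{x\})/c(x)\}$. For every integer power $\kappa\le U$ of $1+\epsilon$ with $\theta(\kappa)\le m$, open a copy of Algorithm 1 with guess $\kappa$, unless one is already open. Give $x$ to every open copy that is still reading.
>
> **Step 3:** Compute the current output of each open copy. If some output has value at least $\alpha(1-\epsilon)\tau$, record the one whose guess $\kappa$ is least. Then set $U:=\kappa$ and close all copies with larger guesses.
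>
> **Step 4:** When the stream ends, return the last recorded set.

**Theorem 3** If all costs are positive and the input satisfies $U\ge OPT$, then the repaired Algorithm 3 makes one pass and returns a set $S$ with $f(S)\ge\alpha(1-\epsilon)\tau$ and $c(S)\le\Lambda(1+\epsilon)OPT$.

**Proof** We may assume $f(\varnothing)<\alpha(1-\epsilon)\tau$, so $OPT>0$. Let $\kappa^*$ be the least integer power of $1+\epsilon$ that is at least $OPT$. Every recorded set has the required value, and the guesses of successive records never increase. By Lemma 2, it suffices to show that some set is recorded with a guess at most $\kappa^*$.

Suppose not. Then $U\ge\kappa^*$ throughout, so the copy for $\kappa^*$ is never closed. Any element $x$ that this copy misses because it is not yet open satisfies
$$f(x|\varnothing)\le f(\{x\})\le m\,c(x)<\theta(\kappa^*)\,c(x).$$
Algorithm 1 with guess $\kappa^*$ would discard all these initial elements too. It cannot discard the whole stream, because the output $\varnothing$ would contradict Lemma 1.

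Thus the copy is eventually opened, and it ends in the state of a run of Algorithm 1 on the whole stream. By Lemma 1, it passes the test in Step 3 after the last element. A set with guess at most $\kappa^*$ is then recorded, a contradiction. ■

## 4 Conclusion

The value guarantee of Stream-Known-$\kappa$ follows from one non-decreasing potential. The term $-\omega f(B\cup S^*)$ pays for storing an element outside the optimal solution, and the cost terms pay for discarding an element of it. Each payment is one application of the defining inequality. The guarantees of the multi-pass algorithm and the repaired single-pass algorithm follow under the assumptions of Theorems 2 and 3.
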